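# Does Backpressure Leave Idle Slots? Metastability of Low-Priority Redundancy in a Cell-Partitioned Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backpressure with adaptive redundancy (BWAR) lowers delay by sending duplicates in the slots that backpressure leaves idle. We ask up to what load enough such slots exist. We consider a cell-partitioned network with $N$ nodes, $C=\Theta(N)$ cells, i.i.d. mobility and arrival rate $\lambda=o(1)$ per node. We assume that ties among original packets favor deliveries and are otherwise broken uniformly. We also assume that each flow has a window of $o(N)$ packets, much larger than $\lambda N+\log N$. If $\lambda N/\log^2N\to\infty$, we prove that every scheme confined to idle slots has long-run delay $(1+o(1))C$, the same as with no duplicates. In contrast, consider BWAR with ideal duplicate removal and originals kept in the main queues. Its long-run delay is $O(\sqrt N)$ when $\lambda N$ is a small constant. Started empty, it also has delay $O(\sqrt N)$ for a superpolynomial time whenever $1\le\lambda N\le\sqrt N/\log^2N$. Over most of this range, its gain is therefore metastable.

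## I. Introduction

Backpressure routing [1] moves packets from longer queues to shorter ones and is throughput optimal. In encounter-based mobile networks its delay is large, because the single copy of a packet must wait until its carrier meets the destination. Replication shortens this wait but consumes capacity [2].

Alresaini, Sathiamoorthy, Krishnamachari and Neely [3] proposed BWAR to obtain the benefit without the cost. Duplicates have strictly lower priority than originals, so they use transmission opportunities that would otherwise be wasted. The authors proved throughput optimality and a delay bound that improves with the number of packets delivered by duplicates. Their simulations show large gains at low load.

This design assumes that a lightly loaded backpressure network has idle slots. In this paper, we ask how light the load must be. Capacity per node is a constant, so one might expect any small load to suffice. However, backpressure forwards a packet whenever a queue differential is positive, even if the move is useless. Idle slots therefore depend on the backlog, which in turn depends on the idle slots. A small backlog lets duplicates deliver packets quickly and stays small. A large backlog shuts duplicates out and stays large.

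The long-run delay is decided by which of these two phases is harder to leave. Intuitively, jamming the network takes a burst of about $\log N$ packets per node, which has probability about $\exp(-N\log^2N)$. Clearing the jam means removing order $\lambda N^2$ packets. This suggests that the jam prevails once $\lambda N\gg\log^2N$, and we prove that it does.

Under the uniform tie-breaking and flow window specified in Section II, our contributions are as follows.

- We determine the long-run delay of every idle-slot scheme when $\lambda N/\log^2N\to\infty$. It is $(1+o(1))C$, and duplicates deliver a vanishing fraction of the packets. This holds even with unlimited duplicate buffers and global knowledge (Theorem 1).
- We show that this threshold is tight up to the logarithmic factor. When $\lambda N$ is a small constant, the variant BWAR-IM has long-run delay $O(\sqrt N)$ (Theorem 2(b)).
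- We show that BWAR-IM, started empty, has delay $O(\sqrt N)$ for a superpolynomial time when $1\le\lambda N\le\sqrt N/\log^2N$ (Theorem 2(a)). Together with Theorem 1, this establishes metastability.

Section II describes the model and the schemes. Section III analyzes general idle-slot schemes, and Section IV analyzes BWAR-IM. Section V discusses related work, and Section VI concludes.

## II. Backpressure with Idle-Slot Redundancy

### A. The Cell-Partitioned Model

There are $N$ nodes and $C$ cells, with $N/C\to d\in(0,\infty)$. In each slot every node chooses a cell independently and uniformly, and each cell can carry one transmission. The nodes form pairs. In each slot, each node independently generates a packet for its mate with probability $\lambda$. We write $m=\lambda N$. The network starts empty.

We add a flow window to the model of [3]. A generated packet is admitted if its flow has fewer than $M$ undelivered packets at the start of the slot, and is discarded otherwise. Throughout,
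$$m+\log N=o(M),\qquad M=o(N).$$
The proofs show that only an $o(1)$ fraction of packets is discarded.

### B. Backpressure with Destination Advantage

Let $Q_i^c$ be the number of original packets at node $i$ destined for node $c$, with $Q_c^c=0$. For distinct nodes $i,j$ in one cell, the triple $(i,j,c)$ has weight $Q_i^c-Q_j^c$.

If some weight is positive, the cell selects a triple of maximum weight and sends one packet of commodity $c$ from $i$ to $j$. Ties favor deliveries ($j=c$), and remaining ties are broken uniformly. This is the protocol RB-DA of [3] with uniform ties.

A cell with at least two nodes and no positive weight is *idle*. All nodes of an idle cell have the same vector $Q_i=(Q_i^c)_c$.

### C. Idle-Slot Schemes

An *idle-slot scheme* runs the protocol above. In addition, in each slot it may declare at most one packet delivered for each idle cell. Those packets are removed from the main queues at the end of the slot, wherever they are. The scheme may use the entire history and private randomness. This definition covers every way of creating, storing and forwarding duplicates in idle cells with ideal removal. It also covers using no duplicates.

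One such scheme is *BWAR-IM with uniform ties*:

- Each node has a one-packet duplicate buffer for each commodity. A node that relays its last original of a commodity keeps a duplicate if that buffer is vacant.
- An idle cell delivers a duplicate if it can, choosing uniformly. Otherwise it may copy a duplicate into a vacant buffer.
- When a packet is delivered, its original and all its duplicates are deleted.

BWAR-IM as specified in [3] differs in that duplicate-buffer differentials also enter the tie-breaking for originals. Theorem 2(a) covers that rule too, but our other results require uniform ties. The variants BWAR-ID and BWAR-TD move undelivered originals out of the main queues and are not idle-slot schemes.

### D. Average Delay

Let $K$ be the total backlog of originals at the start of a slot. In that slot, let $A$ count admissions, $B$ backpressure deliveries, $I$ idle cells, and $J\le I$ removals by the scheme. For a horizon $H$, write $\langle f\rangle=H^{-1}\sum_{t<H}\mathbb E f(t)$. Following Little's law, the average delay is
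$$W_H=\langle K\rangle/\langle A\rangle .$$

## III. Mathematical Analysis

### A. Notation and Review of Concentration Bounds

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$. So does $\alpha>0$, whose value may change between statements. We fix a sufficiently small $\varepsilon>0$, put $\gamma=\sqrt\varepsilon$, and then let $N\to\infty$.

Let $T_i=\sum_cQ_i^c$ and $K_c=\sum_iQ_i^c\le M$, so that $K\le NM\le N^2$. A node is *stacked* if one of its queues has length at least 2. Let $n$ be the number of stacked nodes, and let $S=\sum_{i,c}(Q_i^c-1)_+$. A hat denotes a value after a slot's backpressure transmissions and admissions, but before the scheme's removals.

Two given nodes share a cell with probability $1/C$. For some constant $p>0$, they are alone together with probability at least $p/N$, even if a given third node is also required to be alone.

In Lemmas 1–5, expectations are over one slot, given the current state.

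**Lemma 1.**

(a) *Fix a set of cells and a set of node pairs. Let $Y$ count those cells that contain one of the pairs. Then $\mathbb Ee^{\theta Y}\le\exp((e^\theta-1)\mathbb EY)$ for all real $\theta$.*

(b) *Let $Z$ be a function of the slot's transmissions and admissions, and let $w\in[0,1]^N$. Suppose that withdrawing any node $v$ from its cell and cancelling its arrival changes $Z$ by $O(\max w_i)$, where the maximum is over the nodes of that cell. Then $\mathbb Ee^{\theta(Z-\mathbb EZ)}\le\exp(O(\theta^2\sum_iw_i))$ for $|\theta|\le1$.*

*Proof.* (a) The indicators that a given node lies in a given cell are negatively associated, and so are increasing functions of disjoint sets of them [4]. Hence the moment generating function of $Y$ is at most that of a sum of independent indicators with the same means.

(b) Implement ties by letting each node attach independent uniform labels to its possible transmissions. Then $Z$ is a function of $N$ independent inputs, one per node. Its value $Z_v$ after withdrawing $v$ does not depend on the input of $v$. The $v$th Doob martingale difference of $Z$ therefore equals that of $Z-Z_v$.

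This difference is $O(1)$. Its conditional second moment is $O(w_v+\sum_iw_i/C)$, because $v$ joins each other node with probability $1/C$. Multiplying the conditional exponential moments proves the claim. ∎

### B. Drift Analysis of Backpressure

We show in turn that stacks dissolve, overloaded nodes shed packets, underloaded nodes gain packets, and different nodes acquire different queue vectors.

**Lemma 2.** *No transmission increases $S$. The number $U$ of transmissions that decrease $S$ satisfies $\mathbb EU\ge pn/3$. Hence $\mathbb E\hat S-S\le-pn/3+m$.*

*Proof.* A packet sent to a nonempty queue comes from a queue of length at least 2. This gives the first claim.

Let $q_i$ be the length of a longest queue of node $i$, and let $c_i$ be its commodity. At least $n(N-1)/2$ node pairs contain a stacked node. Name each such pair $(i,j)$ so that $q_i\ge q_j$. At most $nM$ of them have $Q_j^{c_i}>0$.

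If any remaining pair is alone in a cell, the maximum weight is $q_i\ge2$, and every triple attaining it ends at an empty queue. That transmission decreases $S$. Thus $\mathbb EU\ge(p/N)\,n\,((N-1)/2-M)\ge pn/3$. ∎

Fix $x_0\le M$ with $x_0/\log N\to\infty$. A *level* is an integer $x\in[x_0,M]$. For constants $a_1,a_2,\eta$ chosen below, put $a=a_1+a_2+1$ and
$$z_i=T_i+\frac{a_2S}{N}-ax,\qquad \varphi(z)=\frac{\log(1+e^{\eta z})}{\eta},$$
$$R_x=\sum_i\varphi(z_i),\qquad r_x=\sum_i\varphi'(z_i).$$
Neither removing a packet nor increasing $x$ can increase $R_x$. Since $z_+\le\varphi(z)\le z_++O(1)$, we have
$$\text{any $j$ nodes together hold at most }ajx+R_x\text{ packets},\tag{1}$$
$$R_x\le\textstyle\sum_i(T_i-x)_++O(N)\quad\text{if }K\le Nx.\tag{2}$$

**Lemma 3.** *If $K\le Nx$, then $\mathbb E\hat R_x-R_x\le-\alpha r_x+N^{-18}$.*

*Proof.* Take $a_1\ge4$ and suppose $T_i\ge a_1x$. Let $\mathcal E$ be the event that another node in the cell of $i$ is stacked, holds commodity $c_i$, or holds commodity $i$. Then $\Pr(\mathcal E)\le(n+2M)/C$.

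Outside $\mathcal E$, a stacked node $i$ sends whenever it has company. If $i$ is not stacked, let $Y$ be the total backlog of the other nodes in its cell. At most $Y$ weight-one triples enter $i$, and at least $T_i-Y$ leave it when it has company. So $i$ receives with conditional probability at most $Y/T_i$. Since $\mathbb EY\le K/C$, the probability that $i$ receives outside $\mathcal E$ is at most $N/(a_1C)$.

With probability at least $p/2$, node $i$ is alone with a node of smaller backlog. Outside $\mathcal E$ it then either sends or receives. For a large enough $a_1$,
$$\mathbb E\hat T_i-T_i\le-\frac p2+\frac{2N}{a_1C}+\frac{2(n+2M)}C+\lambda\le-\frac p3+\frac{2n}C.$$
With $a_2=7d/p$, Lemma 2 gives $\mathbb E\hat z_i-z_i\le-p/4$.

We have $|\hat z_i-z_i|\le2+a_2$ and $0\le\varphi''\le\eta\varphi'$. For small $\eta$, Taylor's theorem bounds the drift of $\varphi(z_i)$ by $-(p/5)\varphi'(z_i)$.

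If instead $T_i<a_1x$, then $S\le Nx$ gives $z_i\le-x$. Both $\varphi'(z_i)$ and the drift of $\varphi(z_i)$ are then $O(e^{-\eta x})=O(N^{-20})$. Summing over $i$ completes the proof. ∎

Let $\kappa\in(0,1/10]$ be a constant depending only on $d$, fixed in Section III-D. A state is *$x$-regular* if
$$\kappa Nx\le K\le Nx\quad\text{and}\quad R_x\le2\varepsilon Nx.$$
Put $h=\kappa x/4$ and
$$P_x=\sum_i\frac{(h-T_i)_+^2}{2h}+\frac9pS.$$
A removal increases $P_x$ by at most 1. A cell is *plain* if it contains no stacked node and no packet together with its destination.

**Lemma 4.** *In an $x$-regular state, $\mathbb E\hat P_x-P_x\le-\alpha P_x/x+O(\varepsilon N)$.*

*Proof.* Let $w_i=(h-T_i)_+/h$. The first term of $P_x$ changes by at most $-\sum_iw_i(\hat T_i-T_i)+2N/h$. Admissions contribute nonpositively to the linear part.

Consider a plain cell with $L>0$ triples of weight one. The number of these from $i$ to $j$, minus the number from $j$ to $i$, is $T_i-T_j$. The cell's expected contribution to the linear part is therefore
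$$\frac1L\sum_{\{i,j\}}(w_i-w_j)(T_i-T_j)\le0.$$
If the cell consists of two nodes with $T_i<h$ and $T_j\ge2h$, then $L\le T_i+T_j$, and the contribution is at most $-w_i/3$.

The nodes with backlog at least $2h$ hold at least $\kappa Nx/2$ packets. By (1) there are $\Omega(N)$ of them. The expected number of cells that are not plain is at most $n+K/C=n+o(N)$, and each contributes at most 1. So the linear part has mean at most $-\Omega(\sum_iw_i)+2n+o(N)$. By Lemma 2,
$$\mathbb E\hat P_x-P_x\le-\Omega\Big(\sum_iw_i+n\Big)+o(N).$$
Finally, (1) gives $P_x=O(x\sum_iw_i+xn+\varepsilon Nx)$. ∎

Let $\rho_{ij}=\|Q_i-Q_j\|_1$, and call $i$ and $j$ *near* if $\rho_{ij}\le h/6$. Define
$$\Phi_i=\frac1N\sum_{j\ne i}e^{-\rho_{ij}},\qquad\Phi=\sum_i\Phi_i\le N.$$

**Lemma 5.** *Suppose $P_x\le3\gamma Nx$.*

(a) *Each node is near $O(\gamma N)$ others. Moreover $\Phi_i=O(\gamma)$ and $\Phi=O(\varepsilon N)$.*

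(b) *$\mathbb E\hat\Phi-\Phi\le-\alpha\Phi+O(\gamma n)+N^{-18}$.*

*Proof.* (a) Only $O(\gamma N)$ nodes have backlog at most $h/2$. If $T_i\le h/3$, then $i$ and all nodes near it are among these.

If $T_i>h/3$, each near node $j$ satisfies $\sum_c\min(Q_i^c,Q_j^c)\ge T_i/2$. The sum of this overlap over all $j$ is at most $T_iM$, so at most $2M$ nodes are near $i$. Pairs that are not near have $e^{-\rho_{ij}}\le e^{-h/6}=o(1)$. All three bounds follow.

(b) Let $y=20\log N=o(h)$. Pairs with $\rho_{ij}>y$ contribute $O(N^{-19})$ to both $\Phi$ and $\hat\Phi$, since $\hat\rho_{ij}\ge\rho_{ij}-4$.

Fix a pair with $\rho_{ij}\le y$, and let $\mathcal D$ be the set of coordinates in which $Q_i$ and $Q_j$ differ. Let $\mathcal E_i$ be the event that $Q_i$ changes in a coordinate of $\mathcal D$. This requires one of the following:

- The cell of $i$ contains a stacked node. Call this probability $\sigma_i$, and note that $\sum_i\sigma_i=O(n)$.
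- Node $i$ has an arrival, meets a destination in $\mathcal D$, or meets a near node. This has probability $O(\gamma)$.
- The cell is plain, has at least $h/6$ triples of weight one, and selects one involving $i$ and $\mathcal D$. There are at most $y$ such triples per companion of $i$, so this has probability $O(y/h)=o(1)$.

Thus $\Pr(\mathcal E_i)\le\sigma_i+O(\gamma)$, and likewise for $j$. Outside $\mathcal E_i\cup\mathcal E_j$, the distance cannot decrease.

With probability at least $p/2$, node $j$ is alone, node $i$ is alone with a node that is not near it and holds no commodity $i$, and neither $i$ nor $j$ has an arrival. Then exactly one coordinate of $Q_i$ changes, so outside $\mathcal E_i$ the distance increases by 1. For small $\gamma$,
$$\mathbb Ee^{-\hat\rho_{ij}}\le e^{-\rho_{ij}}\big(1-\alpha+O(\sigma_i+\sigma_j)\big).$$
Sum over pairs and use $\sum_i\Phi_i\sigma_i=O(\gamma n)$. ∎

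### C. Sample-Path Bounds

For an interval $[s,s+\ell)$, write $\sum$ for a sum over its slots and $\Delta f=f(s+\ell)-f(s)$.

**Lemma 6.** *There is $\theta=\theta(\varepsilon)\in(0,1)$ with the following property. Let $\sqrt N\le u\le N^2$. Given any history, with probability $1-O(NH^2e^{-\theta u})$, every interval within the next $H$ slots and every level $x$ satisfy*
$$\tfrac\lambda2\textstyle\sum(N-K/M)-u\le\sum A\le2m\ell+u,\tag{3}$$
$$\tfrac\alpha N\textstyle\sum\big(K-R_M-O(Mn)\big)-u\le\sum B\le\tfrac2C\sum K+u,\tag{4}$$
$$\textstyle\sum I\le O(\sum\Phi)+u,\tag{5}$$
$$\textstyle\sum n=O(K(s)+m\ell+u).\tag{6}$$
*If $K\le Nx$ in each slot of the interval, then also*
$$\Delta R_x\le-\alpha\textstyle\sum r_x+u+\ell N^{-18}.\tag{7}$$
*If the state is $x$-regular in each slot, then also*
$$\Delta P_x\le-\tfrac\alpha x\textstyle\sum P_x+O(\varepsilon N\ell)+\sum J+u.\tag{8}$$
*If $P_x\le3\gamma Nx$ at times $s,\dots,s+\ell$, then also*
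$$\Delta\Phi\le-\alpha\textstyle\sum\Phi+O(\gamma)\sum(n+J)+u+\ell N^{-18}.\tag{9}$$

*Proof.* If $\mathbb E[e^{\theta Y_t}\mid\text{past}]\le1$ for all $t$, then $\Pr(\sum Y_t>u)\le e^{-\theta u}$. We verify this condition for each inequality, setting $Y_t=0$ in slots where its hypothesis fails. A union bound over intervals and levels then finishes the proof.

For (3), $A$ is binomial, and at most $K/M$ flows have full windows. The upper bounds in (4) and (5) follow from Lemma 1(a), since there are at most $K$ holder–destination pairs and at most $N\Phi$ pairs with equal vectors.

The lower bound in (4) is trivial in slots with $n>C/2$, because then $K=O(Mn)$. Otherwise, let $G$ count packets whose holder and destination are both unstacked. By (1), $G\ge K-R_M-O(Mn)$. Condition on the positions of the stacked nodes, which leave at least $C/2$ cells free. Each free cell contains the holder and destination of one of these packets with probability $\Omega(G/C^2)$, and it then makes a delivery. Apply Lemma 1(a).

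Lemmas 2 and 1(b), with $w_i$ the indicator that $i$ is stacked, give $\sum U\ge\alpha\sum n-u$. Since $\sum U\le S(s)+\sum A$, we obtain (6).

For (7), (8) and (9), combine Lemmas 3, 4 and 5 with Lemma 1(b), using respectively
$$w_i=\tfrac12\big(\varphi'(z_i)+r_x/N\big),\qquad w_i=1,\qquad w_i=\Phi_i.$$
These weights are valid because withdrawing a node alters only $O(1)$ queues, all in its cell, and one slot changes $\varphi'(z_i)$ and $e^{-\rho_{ij}}$ by bounded factors. The weights sum to $r_x$, $N$ and $\Phi$. For small $\theta$, the variance terms are therefore absorbed.

It remains to account for removals. Their effects on $R_x$ and $P_x$ were noted above. A removal at $i$ increases $\Phi$ by $O(\Phi_i)$, evaluated just before that removal. The proof of Lemma 5(a) uses only $K_c\le M$ and the number of nodes with backlog at most $h/2$. During the removals, this number is at most its value at the start of the next slot. So each removal increases $\Phi$ by $O(\gamma)$. ∎

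A stretch of time on which (3)–(9) hold is *$u$-typical*. We measure time from its start.

**Lemma 7.** *There is a constant $b$, independent of $\kappa$ and $\varepsilon$, such that in a $u$-typical stretch:*

(a) *If $K\le Nx$ throughout $[t-N^3,t]$, then $R_x(t)\le2u$.*

(b) *$K(t)\le b(mN+u)$ for all $t\ge2N^3$.*

*Proof.* (a) If $R_x>1$ then $r_x=\Omega(1)$, because $\varphi\le2\varphi'/\eta$ on $(-\infty,0]$ and $\varphi'\ge1/2$ elsewhere. Initially $R_x=O(N^2)$, so (7) forces $R_x\le1$ at some time in the interval. Apply (7) again from that time.

(b) By (a), $R_M\le2u$ from time $N^3$ on. Let $K_0=b(mN+u)/2$. For large $b$, (3), (4) and (6) give
$$\Delta K\le o(K(s))+3u-\ell u/N$$
on every later interval with $K\ge K_0$ in each slot. Such an interval is shorter than $N^3$, so $K<K_0$ at some time in $[N^3,2N^3]$. Any later excursion above $K_0$ starts below $K_0+2m+u$. The same inequality keeps it below $2K_0$. ∎

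### D. Analysis of Idle-Slot Schemes

For the rest of this section, assume $m/\log^2N\to\infty$. Set $\omega=(m/\log^2N)^{1/4}$ and
$$x_0=\lceil\omega\log N\rceil,\quad x_1=\lceil\omega^2\log N\rceil,\quad x_*=\lceil2bm\rceil,\quad u_*=\frac{mN}\omega,\quad K_*=\frac{mC}{12}.$$
Choose $\kappa$ so that $\kappa Nx_*\le K_*/2$. Note that $Nx_1\log N=o(u_*)$ and $u_*=o(Nx_*)$.

**Lemma 8.** *There is an integer $k=k(\varepsilon)$ with the following property. In a $u$-typical stretch with $u=o(Nx)$, suppose the state is $x$-regular at times $s,\dots,s'-1$.*

(a) *If $s'\ge s+kx$, then $P_x(s')\le2\gamma Nx$.*

(b) *If $P_x(s)\le2\gamma Nx$, then $P_x\le3\gamma Nx$ up to time $s'$, and every subinterval satisfies*
$$\textstyle\sum I=O\big(\gamma(m\ell+Nx)\big).\tag{10}$$
*If, in addition, $K\le K_*$ in each slot of the subinterval, then*
$$\Delta K\ge m\ell/7-O(\gamma Nx).\tag{11}$$

*Proof.* Consider an interval with $\gamma Nx\le P_x\le3\gamma Nx$ in each slot. By (5) and Lemma 5(a), $\sum J\le O(\varepsilon N\ell)+u$. Since $\varepsilon=\gamma^2$ is small, (8) gives $\Delta P_x\le2u$. One slot changes $P_x$ by $O(N)$. Hence, after any time $t$ with $P_x(t)\le2\gamma Nx$ and up to time $s'$,
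$$P_x\le\max\{P_x(t),\gamma Nx\}+o(Nx).\tag{12}$$

(a) During the first $kx$ slots, $\sum J\le K(s)+\sum A\le2Nx$. If $P_x>\gamma Nx$ throughout, (8) gives $\Delta P_x\le-\Omega(\gamma kNx)+3Nx$. For large $k$ this is impossible, since $P_x(s)=O(Nx)$. Now apply (12).

(b) The bound on $P_x$ follows from (12), so (9) applies. Together with (5) and $\Phi\le N$, it gives
$$\textstyle\sum I=O\big(\gamma\sum n+\gamma\sum I+N+u+\ell N^{-18}\big).$$
Absorb the term $\gamma\sum I$ and use (6) to obtain (10). If $K\le K_*$, then (3) and (4) give $\sum A\ge m\ell/3-u$ and $\sum B\le m\ell/6+u$. These imply (11). ∎

**Lemma 9.** *Given any history, with probability at least $e^{-o(u_*)}$, we have $K\ge K_*$ at some time in the next $N^4$ slots.*

*Proof.* We may stop as soon as $K\ge K_*$, so all levels used below are $O(m)$. Call a state *$x$-jammed* if
$$Nx/4\le K\le Nx/3,\qquad R_x\le\varepsilon Nx,\qquad P_x\le2\gamma Nx.$$
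A stretch of polynomial length is $N$-typical with probability $1-o(1)$.

*Step 1: A jam grows.* Start an $N$-typical stretch in an $x$-jammed state. Run until $K$ leaves $[Nx/5,Nx/2)$ or $N^2$ slots have passed. By (7), $R_x\le2\varepsilon Nx$ throughout, so the states before the stopping time are $x$-regular. By (11), $K$ leaves through the upper end, within $O(Nx/m)=O(N)$ slots.

By (3), this takes at least $(Nx/6-N)/(2m)\ge2kx$ slots. The states visited are also $2x$-regular, since $R_{2x}\le R_x$ and $\kappa\le1/10$. By Lemma 8(a), the final state is $2x$-jammed. Repeating, we reach $K_*$ within $O(N\log N)$ slots.

*Step 2: The network either jams or has a small backlog.* Consider an $N$-typical stretch of $2N^3(\lceil\log_2N\rceil+2)$ slots, and suppose $Nx_0\le K<K_*$ throughout. Some $t\ge2N^3$ satisfies $K\le2K(t)$ on $[t-2N^3,t]$. Otherwise, going backward from the end, the backlog would double until it exceeded $N^2$.

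Let $x=\lceil3K(t)/N\rceil$. During the $kx$ slots up to $t$, Lemma 7(a) gives $R_x\le2N$, and (3) gives $K\ge Nx/5$. By Lemma 8(a), the state at $t$ is $x$-jammed. It therefore suffices to produce a jammed state from one with $K<Nx_0$.

*Step 3: A rare event creates a jam.* Let $x=x_1$. Every possible combination of cell choices, backpressure transmissions and arrivals in a slot has probability at least $N^{-O(N)}$. We may thus prescribe $O(x/\gamma)$ slots adaptively with probability at least $e^{-o(u_*)}$.

For $\lfloor0.3x\rfloor$ slots, put all nodes in one cell and let every node generate a packet. In each slot, $o(N)$ flows have full windows and at most one packet leaves. Afterward $K=(0.3+o(1))Nx$. Each $T_i$ has grown by at most $x$, so (2) gives $R_x\le Nx_0+O(N)=o(Nx)$.

In any $x$-regular state, there is an outcome of the slot with
$$\hat P_x-P_x\le-\alpha P_x/x+O(\varepsilon N),\qquad\hat R_x-R_x\le o(N),\qquad A+B=o(N).$$
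Indeed, the first two conditions hold with probability $1-o(1)$ by Lemmas 1(b), 3 and 4. So does the third, by Markov's inequality.

Take such an outcome and merge all its idle cells into one, keeping the other transmissions. The merged cell causes at most one transmission or removal, which changes $P_x$, $R_x$ and $K$ by $O(1)$.

Over $O(x/\gamma)$ such slots, we retain $K=(0.3+o(1))Nx$ and $R_x=o(Nx)$, so the state stays regular. Meanwhile $P_x$ falls by $\Omega(\gamma N)$ per slot until it is at most $\gamma Nx$. The state is then $x$-jammed. Running Steps 2, 3 and 1 in that order takes fewer than $N^4$ slots. ∎

**Theorem 1.** *In the model of Section II, suppose $\lambda N/\log^2N\to\infty$. Uniformly over all idle-slot schemes and all horizons $H\ge e^{\lambda N^2}$,*
$$W_H=(1+o(1))\,C\qquad\text{and}\qquad\langle J\rangle\le\langle I\rangle=o(\langle A\rangle).$$

*Proof.* Put $x=x_*$ and $u=u_*$. Divide time into epochs of length $H_0=\lceil e^{\theta u/3}\rceil$. By Lemma 6, an epoch is $u$-typical with probability $1-O(e^{-N})$. Apply Lemma 9 to successive blocks of $N^4$ slots. With probability $1-O(e^{-N})$, the epoch has a time $t_0\in[4N^3,\sqrt{H_0}]$ with $K(t_0)\ge K_*$. Assume both events.

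*The jam lasts for the rest of the epoch.* By Lemma 7, $K\le Nx$ and $R_x\le2u$ from time $3N^3$ on. From then on, the state is $x$-regular whenever $K\ge K_*/2$. By (3), this is the case during the $kx$ slots before $t_0$. Lemma 8(a) gives $P_x(t_0)\le2\gamma Nx$.

Suppose $K$ first falls below $K_*/2$ at a time $s'>t_0$. Let $s-1$ be the last earlier time with $K\ge K_*$. By (11),
$$K(s')\ge K_*-N-O(\gamma Nx)>K_*/2,$$
a contradiction. Hence, for the rest of the epoch, (10) applies and
$$K_*/2\le K\le Nx,\qquad R_x\le2u,\qquad P_x\le3\gamma Nx.\tag{13}$$

*Averages and the lower bound.* Failed epochs, initial segments and the last incomplete epoch occupy an expected fraction $O(e^{-N})$ of the horizon. All quantities below are polynomially bounded, so these slots are negligible. From (6), (10) and (13),
$$\langle n\rangle=O(m),\qquad\langle I\rangle=O(\gamma m),\qquad\langle K\rangle=O(mN).$$
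At most $K/M$ flows have full windows, so $\langle A\rangle=(1-o(1))m$. Conservation of packets gives $\langle B\rangle=(1+O(\gamma))m$. Each original meets its destination with probability $1/C$, so $\langle B\rangle\le\langle K\rangle/C$. Thus $W_H\ge(1-O(\gamma))C$.

*Few pairs hold packets for each other.* Call $\{i,j\}$ *mutual* if $Q_i^j,Q_j^i\ge1$, and let $V$ count mutual pairs. Consider a state satisfying (13). Each admission or transmission helps to create at most one mutual pair, and removals create none.

Call a transmission *ordinary* if its cell is plain and contains no two near nodes. Admissions and non-ordinary transmissions to relays number at most $n+O(\gamma N)$ in expectation. A given triple is an ordinary transmission with probability at most $6/(Ch)$. Two given triples both are with probability at most $(6/(Ch))^2$, since they must use disjoint nodes.

At most $\sum_jK_jT_j\le MK$ triples complete a mutual pair on their own, and at most $K^2$ pairs of triples do so jointly. Ordinary transmissions therefore create $O(M)$ mutual pairs in expectation. The total creation rate is at most $n+O(\gamma N)$.

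Call a node *small* if it is unstacked and has backlog at most $2ax$. By (1), the other nodes hold $O(xn+u)$ packets. Suppose $n\le N/4$, the pair $\{i,j\}$ is mutual, and $i$ is small. At least $N/3$ small nodes lack commodity $j$ and would form a plain cell with $i$. Such a two-node cell has at most $4ax$ triples of weight one. So the queue $Q_i^j$ empties with probability $\Omega(1/x)$.

Mutual pairs thus disappear at rate at least $\Omega(V/x)-O(n+u/x)$. This bound is trivial when $n>N/4$. Since $0\le V\le N^2$, averaging its drift gives $\langle V\rangle=O(\gamma Nx)$.

*The upper bound.* Call a packet *clear* if its holder and destination are unstacked, each has backlog at most $\gamma N$, and they are not mutual. The number of packets that are not clear is at most
$$O(xn+u)+M\big(n+K/(\gamma N)\big)+2V,$$
whose average is $O(\gamma Nx)$.

A clear packet that meets its destination is delivered unless the cell contains a stacked node or another holder–destination pair. The conditional probability of this obstruction is at most
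$$\frac{n+2\gamma N+2M}{C}+\frac K{C^2}=O(\gamma+n/N).$$
Therefore $\langle B\rangle\ge\langle K\rangle/C-O(\gamma m)$, and $W_H\le(1+O(\gamma))C$. Since $\gamma$ can be arbitrarily small, the theorem follows. ∎

**Remark:** The theorem includes the scheme with no duplicates, so idle-slot redundancy does not improve even the leading constant of the long-run delay. The lower bound of [2] for arbitrary replication is $\Omega(\lambda N)$. For idle-slot schemes in our model, the delay exceeds that bound by a factor of order $1/\lambda$.

## IV. Analysis of BWAR-IM

We now show that duplicates do help while the backlog is small.

**Theorem 2.** *Consider BWAR-IM in the model of Section II, started empty, with $m=\lambda N$.*

(a) *If $m$ is bounded away from zero and $m\le\sqrt N/\log^2N$, then $W_H=O(\sqrt N)$ for all $H\le\exp(\alpha\sqrt N/(1+m))$. This also holds when duplicate differentials enter the tie-breaking as in [3].*

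(b) *There is $m_0>0$ such that, for fixed $m\in(0,m_0]$ and uniform ties, $W_H=O(\sqrt N)$ for every $H$.*

*Proof.* Call a node *empty* if it has no originals, and a *holder* of commodity $c$ if it has an original or a duplicate of $c$. Under either tie-breaking rule, three facts hold:

- A nonempty node alone with an empty node sends an original.
- If an empty holder of $c$ is alone with node $c$, and $c$ is empty, the duplicate is delivered with probability at least $1/2$.
- A holder of $c$ remains a holder until some packet of $c$ is delivered.

Fix a small constant $\delta>0$. A state is *light* if $K\le\delta N$ and $\max_iT_i\le\sqrt N$. Let $\sigma$ be the first time the state is not light.

*Step 1: Nodes are usually empty.* In a light state, $T_i$ increases with probability at most $K/C+\lambda=O(\delta)$, and by at most 2. If positive, it decreases with probability at least $p/2$. Consider an interval between bounded stopping times that ends no later than $\sigma$, and let $\ell$ be its length. Summing the drift gives
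$$\mathbb E\,\#\{\text{slots with }T_i>0\}\le O(\sqrt N)+O(\delta)\,\mathbb E\ell.\tag{14}$$

The same bound holds for the number $Z$ of other originals at the node carrying a tagged original, until that packet is delivered. Indeed, its companions in the cell have expected total backlog at most $K/C$, so the expected increase of $Z$ is $O(\delta)$. If $Z>0$, meeting an empty node alone, with no arrival, decreases $Z$ whichever packet is sent.

*Step 2: Each waiting commodity is served quickly.* Start in a light state with $K_c>0$. We claim that a delivery of $c$, or time $\sigma$, occurs within $O(\sqrt N)$ slots in expectation. Stop both stages below at that event. Truncate each at a fixed length, which we let tend to infinity.

Tag an original of $c$, and wait until $c$ has at least $\sqrt N$ holders. Each slot with $Z=0$ produces a new holder or a delivery with probability at least $p/2$. There are thus $O(\sqrt N)$ such slots in expectation. By (14) for $Z$, this stage has expected length $O(\sqrt N)$ when $\delta$ is small.

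Next, fix $\lceil\sqrt N\rceil$ holders. The delivery probability in a slot is at least $\frac p{2N}\sum_i\mathbf 1\{T_i=T_c=0\}$, where the sum is over these holders. The expected sum of the delivery probabilities over the stage is at most 1. If the stage has length $\ell$, then (14) gives
$$\frac p{2\sqrt N}\Big((1-O(\delta))\,\mathbb E\ell-O(\sqrt N)\Big)\le1.$$
This proves the claim. By Markov's inequality, there is an integer $L=O(\sqrt N)$ such that a delivery of $c$, or $\sigma$, occurs within $L$ slots with probability at least $1/2$.

*Step 3: The backlog before $\sigma$.* Let
$$g_j=\mathbb E\big[e^{K_c(jL)};\ K_c(jL)>0,\ \sigma>jL\big].$$
The number of packets of $c$ generated in $L$ slots is binomial with mean $\lambda L=o(1)$. By Step 2 and the Cauchy–Schwarz inequality, a block that starts with $K_c>0$ multiplies this weight by at most $(1+o(1))\sqrt{(1+e^{-2})/2}\le0.8$ in expectation. A block that starts with $K_c=0$ contributes $O(\lambda L)$. Hence
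$$g_{j+1}\le0.8\,g_j+O(\lambda L).\tag{15}$$
From the empty state we get $g_j=O(\lambda L)$, and so $\mathbb E[K(t);\sigma>t]=O(m\sqrt N)$. The same contraction shows that $K_c$ is positive at $r$ specified consecutive block boundaries before $\sigma$ with probability $O(0.8^r)$.

*Step 4: Time $\sigma$ is late.* Let $\tau=\lfloor\delta/(4\lambda)\rfloor$. If $\sigma=t$, then one of three events occurs.

- More than $\delta N$ packets were generated in the last $\tau$ slots. This has probability $e^{-\Omega(N)}$.
- A packet older than $\tau$ slots remains. By Step 3, this has probability $O(N\,0.8^{\tau/L})$.
- Some $T_i(t)$ exceeds $\sqrt N$. In a light state, Step 1 gives
$$\mathbb Ee^{T_i(t+1)}\le(1-\alpha)e^{T_i(t)}+O(1),\tag{16}$$
so this has probability $O(Ne^{-\sqrt N})$.

Thus $\Pr(\sigma=t)\le O(N)\exp(-\Omega(\sqrt N/(1+m)))$. For the horizons in (a), it follows that $\Pr(\sigma\le H)\le N^{-3}$. Since $K\le N^2$, we obtain $\mathbb EK(t)=O(m\sqrt N)$ for $t\le H$. Also $\mathbb EA\ge m-\lambda\,\mathbb EK/M=(1-o(1))m$. This proves (a).

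*Step 5: Small constant $m$.* The argument above bounds $\mathbb EK(t)$ for $t\le5N^3$. For larger $t$, apply Lemmas 6 and 7(b) from time $t-5N^3$, with $u=\sqrt N$ and $x_0=M$. If $m\le m_0=\delta/(2b)$, then $K\le\delta N$ throughout the last $3N^3$ slots, except with probability $O(N^{-3})$.

Inequality (16) requires only $K\le\delta N$. Iterating it from $T_i\le N^2$ shows that the state is light throughout the last $2N^3$ slots, again except with probability $O(N^{-3})$. Restart $\sigma$ and (15) at time $t-2N^3$, with $g_0\le e^M$. The initial term becomes negligible, so $\mathbb EK(t)=O(m\sqrt N)$. This proves (b). ∎

**Remark:** With uniform ties, both theorems apply when $\log^2N\ll\lambda N\le\sqrt N/\log^2N$. For example, at $\lambda=N^{-2/3}$ the average delay is $O(\sqrt N)$ over horizons up to $\exp(\alpha N^{1/6})$, while the long-run delay is $(1+o(1))C$. For large $N$, a simulation of polynomial length started from empty queues sees only the first value.

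## V. Related Work

Backpressure is due to Tassiulas and Ephremides [1]. Its wasteful forwarding at light load is well known, and Bui, Srikant and Stolyar [5] proposed a modification that discourages it. BWAR, destination advantage and the variants named here come from [3], which was later extended in [6]. The analysis in [3] gives an upper bound on delay without quantifying how many packets the duplicates deliver. Its simulations show BWAR-IM falling behind BWAR-ID beyond some load. Somasundaram and Venkataramani [7] found experimentally that backpressure, with or without replication, can be worse than heuristic routing in disruption-tolerant networks.

Neely and Modiano [2] proved the $\Omega(\lambda N)$ delay bound for cell-partitioned networks. They also attained delay $O(\sqrt N)$ at loads of order $N^{-1/2}$ by scheduling replicas explicitly. Step 2 of Theorem 2 uses their idea of balancing the time to create copies against the time for one copy to meet the destination. Their scheme shows that the loads in our metastable range do not themselves force linear delay.

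Metastability has been studied in loss networks by Gibbens, Hunt and Kelly [8], Antunes et al. [9] and Olesker-Taylor [10]. De Martino et al. [11] describe a metastable uncongested phase under random-walk routing. Baccelli et al. [12] prove that certain networks with moving servers are transient at any fixed positive load once they are large enough, although their mean-field limits have stationary solutions. In our model both phases carry almost all offered traffic, and they differ in the order of the delay. To our knowledge, neither this behavior nor the load threshold for idle-slot redundancy has been established before.

Our proofs use exponential drift bounds in the style of Hajek [13]. Treating overloaded and underloaded nodes with separate potentials is familiar from balanced allocations [14]. Comparing the rates of entering and leaving a phase is a standard approach to metastability.

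## VI. Conclusion and Future Work

We have shown that, with uniform ties and a flow window, redundancy confined to idle slots loses its long-run benefit once $\lambda\gg\log^2N/N$, far below the capacity of the network. BWAR-IM keeps its benefit permanently at small loads of order $1/N$. From an empty start, it keeps the benefit for a superpolynomial time at loads up to nearly $N^{-1/2}$.

Several questions remain. We have not proved Theorem 1 without the window, or when duplicate differentials influence the choice among originals as in [3]. We have not closed the $\log^2N$ gap in the threshold or determined the time to collapse. Finally, BWAR-ID avoids our mechanism by moving originals out of the main queues, and it would be useful to know whether its gain persists in the long run.
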